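\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\bR}{\mathbf{R}}
\newcommand{\wl}{w_{\lambda}}
\newcommand{\dl}{d_{\lambda}}
\newcommand{\JF}{J_{\rm FWI}}
\newcommand{\JW}{J_{\rm WRI}^{\alpha}}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Wavefield Reconstruction Inversion:\\ an elementary proof of cycle-skipping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least squares fitting of seismic waveforms, or Full Waveform Inversion,
can stall at earth models that explain almost none of the data.
Wavefield Reconstruction Inversion tries to avoid this outcome by
allowing the source to change, at a price. Symes showed in 2020 that
for a 1D acoustic transmission problem the relaxed objective still has
spurious minimizers, and located them. His proof passes through a
general operator identity. This paper proves the same theorem, for
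every penalty weight, with no adjoints, normal equations or operator
inverses. After a time shift, the receiver records only the spatial
average of the source correction, so finding the best correction
amounts to minimizing a quadratic in one real variable.
\end{abstract}

\section{Introduction}

Full waveform inversion (FWI) estimates material parameters $c$ by
comparing recorded data $d$ with the data $S[c]q$ simulated from an
energy source $q$. The operator $S[c]$ is linear, but depends
nonlinearly on $c$. When simulated and recorded waves arrive too far
apart in time, descent on the misfit $\|d-S[c]q\|^2$ often fails to
bring them together. This failure is known as cycle-skipping
\citep{VO}.

Wavefield Reconstruction Inversion (WRI), due to \citet{LH}, is one
proposed cure. In the source form of \citet{Wang}, it adds a correction
$g$ to the known source and charges for it with a weight $\alpha>0$:
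\begin{equation}
\label{eqn:wri}
\mbox{minimize}\quad \|d-S[c](q+g)\|^2+\alpha^2\|g\|^2
\quad\mbox{over $c$ and $g$.}
\end{equation}
\citet{Symes} proved that the cure fails for a short pulse crossing a
homogeneous 1D medium. Away from the true velocity, the objective is
least at one end of the admissible velocity range, or else is flat,
according to the sign of an explicit constant.

Most of the work in that proof goes into eliminating $g$. Symes splits
off the non-radiating sources with the Closed Range Theorem, solves a
normal equation, and substitutes the solution to obtain a weighted norm
of the FWI residual. He then evaluates the weight by computing $S[c]^T$
and $S[c]S[c]^T$. Other derivations of the weighted norm could replace
the first part of this argument. \citet{L} uses a matrix inversion
identity, and \citet{LY} use a representer theorem, both for finitely
many data. The shortest derivation that I know, by \citet{GAO},
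rewrites the normal equation as a system for the data residual. Each of
these routes solves an operator equation and leaves a weight operator
to be evaluated.

The purpose of this paper is to prove Symes' theorem with neither step.
Two facts suffice to eliminate $g$: the mean of a square is at least
the square of the mean, and a convex parabola is lowest at its vertex.
The theorem, the model problem, and the treatment of FWI through
disjoint pulses all belong to \citet{Symes}. What I add is the direct
elimination of $g$, and a form of the objective from which the three
cases of the theorem can be read off.

The second section states the problem, and the third evaluates the FWI
objective far from the true velocity. The fourth eliminates $g$, and
the fifth states and proves the main theorem. A discussion of the
threshold and of the scope of the argument follows. Appendix A derives
the modeling formulas.

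\section{FWI for a 1D Acoustic Medium}

Pressure $p$ and particle velocity $v$ are the causal solution of
\begin{equation}
\label{eqn:awe}
\partial_t p+\rho c^2\partial_z v=f,\qquad
\rho\,\partial_t v+\partial_z p=0,\qquad (z,t)\in\bR^2 .
\end{equation}
The density $\rho>0$ is a fixed constant. The unknown is the constant
wave velocity $c\in[c_{\min},c_{\max}]$, where $0<c_{\min}<c_{\max}$.
Sources are supported in $Z\times\bR$, where $Z=[z_{\min},z_{\max}]$
has length $\ell>0$. All functions are real, and all norms are $L^2$
norms.

A receiver at $z_r$ records the pressure for $0\le t\le T$. For
$f\in L^2(Z\times\bR)$, the recorded trace is (Appendix A)
\begin{equation}
\label{eqn:S}
S[c]f(t)=\frac1{2c}\int_Z f\Bigl(z,t-\frac{|z_r-z|}{c}\Bigr)\,dz .
\end{equation}
The known source is $q=w(t)\delta(z-z_s)$, with $w\in L^2(\bR)$,
$z_s\in Z$ and $R=|z_r-z_s|>0$. Its trace is
\begin{equation}
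\label{eqn:Sp}
S[c]q(t)=S_p[c]w(t)=\frac1{2c}\,w\Bigl(t-\frac Rc\Bigr).
\end{equation}
Given $d\in L^2[0,T]$, the residual and the FWI objective are
\[
r=d-S_p[c]w,\qquad \JF[c,d,w]=\tfrac12\|r\|^2 .
\]

\section{Global Behaviour of 1D transmission FWI}

Assume that $\lambda_0=T-R/c_{\min}$ is positive. Fix a target velocity
$c_*\in[c_{\min},c_{\max}]$ and a nonzero $w_1\in L^2(\bR)$ supported
in $[0,1]$. (Symes takes $w_1$ smooth, which is not needed.) For
$0<\lambda<\lambda_0$, put
\[
\wl(t)=\lambda^{-1/2}w_1(t/\lambda),\qquad \dl=S_p[c_*]\wl ,
\]
and define the set of velocities far from the target by
\begin{equation}
\label{eqn:far}
\Omega_\lambda=\{c\in[c_{\min},c_{\max}]:|c-c_*|>L\lambda\},
\qquad L=\frac{2c_{\max}^2}{R}.
\end{equation}

The pulse $S_p[c]\wl$ is supported in $[R/c,R/c+\lambda]\subset[0,T]$,
so its squared norm is $\|w_1\|^2/(4c^2)$. For $c\in\Omega_\lambda$,
\[
\Bigl|\frac Rc-\frac R{c_*}\Bigr|\ge\frac{R\,|c-c_*|}{c_{\max}^2}>2\lambda .
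\]
The simulated and recorded pulses therefore do not overlap, and their
squared norms add. This proves:

\begin{theorem}[\citealp{Symes}]
\label{thm:fwi}
For $0<\lambda<\lambda_0$ and $c\in\Omega_\lambda$,
\begin{equation}
\label{eqn:fwifar}
\JF[c,\dl,\wl]=\frac{\|w_1\|^2}{8}\Bigl(\frac1{c^2}+\frac1{c_*^2}\Bigr).
\end{equation}
In particular, $\JF$ is strictly decreasing on $\Omega_\lambda$.
\end{theorem}

\section{Wavefield Reconstruction by Averaging}

As in equation 19 of \citet{Symes}, the WRI objective is
\begin{equation}
\label{eqn:defJ}
\JW[c,d,q]=\min_{g\in L^2(Z\times\bR)}
\tfrac12\bigl(\|r-S[c]g\|^2+\alpha^2\|g\|^2\bigr).
\end{equation}
The source $q$ enters only through its trace, so it need not be
square-integrable. Fix $c$ and set
\[
k=\frac{4\alpha^2c^2}{\ell}.
\]

Start by finding the least penalty at which a given trace
$m\in L^2[0,T]$ can be produced. Write $h(z,t)=g(z,t-|z_r-z|/c)$. This
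is a time shift for each $z$, so $g\mapsto h$ is a norm-preserving
bijection of $L^2(Z\times\bR)$. By \eqref{eqn:S}, $S[c]g=m$ means that
$\int_Z h\,dz=2c\,m(t)$ for almost every $t\in[0,T]$. Since the mean of
a square is at least the square of the mean,
\begin{equation}
\label{eqn:mean}
\alpha^2\|g\|^2=\alpha^2\|h\|^2\ge
\frac{\alpha^2}{\ell}\int_0^T\Bigl(\int_Z h\,dz\Bigr)^2dt=k\|m\|^2 .
\end{equation}
Every $m$ is produced with equality: take $h(z,t)=2c\,m(t)/\ell$ for
$t\in[0,T]$, and $h=0$ at other times.

Thus \eqref{eqn:defJ} is the minimum of
$\frac12\int_0^T\bigl((r-m)^2+km^2\bigr)\,dt$ over all traces $m$. At
each time the integrand is a parabola in $m$, with least value
$kr^2/(1+k)$ at $m=r/(1+k)$. Hence the minimum is attained, and
\begin{equation}
\label{eqn:ratio}
\JW[c,d,q]=\frac{k}{1+k}\,\JF[c,d,w].
\end{equation}

\section{Global Behaviour of 1D transmission WRI}

Put
\[
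J(c)=\JW[c,\dl,\wl\delta(\cdot-z_s)],\qquad
\beta=\frac{\ell}{c_*^2}-4\alpha^2 .
\]

\begin{theorem}[{\citealp[Theorem 2]{Symes}}]
\label{thm:wri}
For $\alpha>0$, $0<\lambda<\lambda_0$ and $c\in\Omega_\lambda$,
\begin{equation}
\label{eqn:main}
J(c)=\frac{\|w_1\|^2}{8}
\Bigl(\frac1{c_*^2}-\frac{\beta}{\ell+4\alpha^2c^2}\Bigr).
\end{equation}
Consequently, on $\Omega_\lambda$:
\begin{itemize}
\item if $\beta<0$, then $J$ is strictly decreasing, with unique
minimizer $c_{\max}$;
\item if $\beta>0$, then $J$ is strictly increasing, with unique
minimizer $c_{\min}$;
\item if $\beta=0$, then $J$ is constant, and every point is a
minimizer.
\end{itemize}
In the first two cases, the assertion about the minimizer presumes that
the endpoint named lies in $\Omega_\lambda$.
\end{theorem}

\begin{proof}
Insert \eqref{eqn:fwifar} in \eqref{eqn:ratio}, and use
$k/c^2=4\alpha^2/\ell=1/c_*^2-\beta/\ell$:
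\[
\frac{8J(c)}{\|w_1\|^2}
=\frac{k/c^2+k/c_*^2}{1+k}
=\frac1{c_*^2}-\frac{\beta}{\ell(1+k)} .
\]
The denominator $\ell(1+k)=\ell+4\alpha^2c^2$ is positive and strictly
increasing in $c$, which gives all three cases.
\end{proof}

The condition on the endpoint is tacit in the original statement, and
holds for all small $\lambda$ when $c_{\min}<c_*<c_{\max}$. It cannot
be dropped. If it fails, then $\Omega_\lambda$ is either empty or an
interval open at its downhill end, and there is no minimizer.

The set $\Omega_\lambda$ is relatively open in $[c_{\min},c_{\max}]$,
so the points found in the theorem are local minimizers over the whole
admissible range. They are spurious, because $J>0$ on $\Omega_\lambda$
by \eqref{eqn:fwifar} and \eqref{eqn:ratio}, whereas $J(c_*)=0$.

\section{Discussion}

The calculation gives $\beta$ a physical meaning. On $\Omega_\lambda$,
the first equality in the last proof reads
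\[
J(c)=\frac{A+kB}{1+k},\qquad
A=\frac{\alpha^2\|w_1\|^2}{2\ell},\qquad
B=\frac{\|w_1\|^2}{8c_*^2}.
\]
By \eqref{eqn:mean}, $A=\frac12k\|S_p[c]\wl\|^2$ is the least cost of
cancelling the simulated pulse. The constant $B=\frac12\|\dl\|^2$ is
the cost of leaving the recorded pulse unexplained. Neither depends on
$c$. The objective is a weighted average of the two, and raising $c$
moves weight from $A$ to $B$. Since $B-A=\beta\|w_1\|^2/(8\ell)$, the
sign of $\beta$ tells which cost is smaller. Descent moves weight
toward that one, whichever side of $c_*$ it starts from. For small
$\alpha$ cancellation is cheaper, and descent lowers the velocity.

Equation \eqref{eqn:ratio} is equation 28 of \citet{Symes}, up to a
constant. In the arXiv version, the weight in his equations 24 and 27
carries an extra factor $\frac12$ relative to his equation 22, and the
last line of his equation 30 omits $\|w_1\|^2$. Neither factor moves a
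minimizer.

Several features of the operator approach can be recognized after the
fact. The sharp inequality \eqref{eqn:mean} corresponds to Symes'
observation that $S[c]S[c]^T$ is a multiple of the identity. Passing to
an unknown of the size of the data is a familiar device
\citep{Wang,GAO}. The reconstructed trace $(d+kS_p[c]w)/(1+k)$ is an
instance of the convex combination of recorded and simulated data
described by \citet{Operto}. The operator identity also has wider
scope, since it covers heterogeneous media and many receivers.
Averaging works here because each source point reaches the single
receiver by a pure delay and a fixed scale factor.

\section{Conclusion}

In the 1D transmission example, the freedom to alter the source
throughout space and time is exactly the freedom to alter the simulated
trace at a quadratic cost. WRI therefore multiplies the FWI objective
by a factor that does not depend on the data, and the spurious
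minimizers found by Symes follow from one line of algebra.

\appendix
\section{1D Radiation Formulas}

By \eqref{eqn:awe}, the characteristic variables $u_\pm=p\pm\rho cv$
satisfy $(\partial_t\pm c\,\partial_z)u_\pm=f$. For smooth, compactly
supported $f$, the causal solutions are
$u_\pm(z,t)=\int_0^\infty f(z\mp cs,t-s)\,ds$. Substituting
$y=z\mp cs$ gives the classical formula
\[
p(z,t)=\frac{u_++u_-}{2}
=\frac1{2c}\int_{\bR}f\Bigl(y,t-\frac{|z-y|}{c}\Bigr)\,dy .
\]
At $z=z_r$ this is \eqref{eqn:S}. The right-hand side of \eqref{eqn:S}
is a bounded operator on $L^2(Z\times\bR)$ by \eqref{eqn:mean}, so the
formula extends to that space by continuity.

For $f=w(t)\delta(z-z_s)$, differentiation in the sense of
distributions shows that the outgoing solutions are
\[
u_\pm=\frac1c\,H\bigl(\pm(z-z_s)\bigr)\,w\Bigl(t-\frac{|z-z_s|}{c}\Bigr),
\]
where $H$ is the Heaviside function. Their average at $z=z_r\ne z_s$ is
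\eqref{eqn:Sp}.

\end{document}
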